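# Consistency and Inconsistency of Learning in Reproducing Kernel Krein Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in a reproducing kernel Krein space (RKKS) replaces the minimization of a regularized risk by the search for a critical point. This procedure, called stabilization, has been proposed for non-Euclidean data, where natural kernels are indefinite. We determine when stabilized kernel ridge regression learns. In the classical range of ridge parameters, it can be tuned to be consistent for all square-integrable labels if and only if $\int_{-1}^1\operatorname{dist}(t,\Lambda)\,t^{-2}dt=\infty$, where $\Lambda$ is the spectrum of the integral operator of the kernel. For the geodesic Gaussian kernel on any non-Euclidean symmetric space, we construct a distribution with bounded labels on which all real ridge parameters fail simultaneously. In contrast, the flip-spectrum algorithms, including the Krein support vector machine, are consistent for every bounded symmetric kernel. A positive decomposition is therefore neither necessary nor sufficient for learning.

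## 1. Introduction

Regularized risk minimization with a positive definite (PD) kernel is *consistent*: with a suitable ridge parameter, its risk converges to the best risk that the kernel can express (Steinwart and Christmann, 2008). On curved spaces, however, the most natural kernels are often not PD. The standard example is the geodesic Gaussian kernel $\exp(-\lambda d(\cdot,\cdot)^2)$.

Ong et al. (2004) extended kernel methods to differences of PD kernels. Such a kernel generates an RKKS, in which one looks for critical points of the regularized risk. Da Costa et al. (2023a) proved that many invariant kernels have a PD decomposition, including the Gaussian kernel on tori and on symmetric spaces of non-compact type. They proposed this as a foundation for geometric learning, and left open whether the critical points actually give good prediction rules (their Section 2.2).

Earlier guarantees do not settle this. Ong et al. bound the Rademacher complexity of balls in the associated Hilbert space. Liu et al. (2021) obtain learning rates for a constrained *minimization* problem, assuming a PD decomposition, and single out stabilization as the case that their analysis cannot handle. Other methods use the kernel sections as features and penalize the coefficients (Balcan et al., 2008; Sun and Wu, 2011; Guo and Shi, 2019). These learn with indefinite kernels, but they are different algorithms. It is also well known that a ridge parameter can collide with a negative eigenvalue of the Gram matrix. The issue is whether a careful choice of parameter always avoids the damage.

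We prove the following.

1. *Stabilized ridge regression is governed by an integral test.* Consistency depends on the gaps between eigenvalues near zero (Theorem 6). When the test is passed, validation finds a good parameter. Analytic kernels always pass it on compactly supported data in dimension at most two, and can fail it in dimension three.

2. *For the Gaussian kernel on symmetric spaces, consistency characterizes Euclidean space.* On every other symmetric space, and for every bandwidth, some distribution with bounded labels defeats all real ridge parameters, even one chosen with knowledge of the true risk (Theorem 17).

3. *The flip-spectrum algorithms need no PD decomposition.* The Krein support vector machine of Loosli et al. (2016), and its analogues for other convex losses, are consistent for every bounded measurable symmetric kernel (Theorem 18). In particular, they learn the distributions on which stabilization fails.

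**Paper organization and contributions:** Section 2 formulates the problem and relates the sample equation to the integral operator. Section 3 proves the integral test. Sections 4 and 5 treat the circle and non-compact homogeneous spaces, and deduce the result on symmetric spaces. Section 6 proves the consistency of the flip-spectrum algorithms and discusses stabilization of the hinge loss. Appendix A contains a concentration estimate.

## 2. Indefinite Kernels and Learning

### 2.1 Learning by stabilization

Let $X$ be a standard Borel space and $k:X\times X\to[-1,1]$ a symmetric measurable kernel. The data $(x_1,y_1),\dots,(x_N,y_N)$ are independent with law $P$ on $X\times\mathbb R$. Unless stated otherwise, $\mathbb E y^2<\infty$. We write $\rho$ for the marginal on $X$, $\rho_N$ for its empirical measure, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$. The operator
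$$Tu(x)=\int k(x,x')u(x')\,d\rho(x')$$
is compact and self-adjoint, with $\|T\|\le1$. Let $\sigma_j$ be its non-zero eigenvalues and $\varphi_j$ corresponding orthonormal eigenfunctions, defined at every point by $\varphi_j=T\varphi_j/\sigma_j$. Put $\Lambda=\{0\}\cup\{\sigma_j\}$.

Let $\mathcal F$ be the closure of the range of $T$. Since $k(x,\cdot)\in\mathcal F$ for almost every $x$, all combinations of kernel sections at the data lie in $\mathcal F$ almost surely. The target of regression is therefore the projection $f_*$ of $\mathbb E[y\mid x]$ onto $\mathcal F$, and the excess risk of $f\in\mathcal F$ is $\|f-f_*\|^2$. If $T$ is injective, $f_*$ is the regression function itself.

Give $\mathbb R^N$ the inner product $\langle a,a'\rangle_N=\frac1N\sum_i a_ia_i'$, and set
$$K_N=\frac1N\big(k(x_i,x_j)\big)_{i,j},\qquad La=\frac1N\sum_{i=1}^Na_ik(x_i,\cdot),\qquad \mathbf y=(y_i)_i.$$

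**Definition 1.** For $c\in\mathbb R$, the set of *stabilized solutions* is
$$\mathcal S_c=\{La:\ (K_N+c)a=\mathbf y\}.$$

If $k$ has a PD decomposition, $\mathcal K$ is an associated RKKS and $c\ne0$, then $\mathcal S_c$ is exactly the set of critical points of
$$\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+c\langle f,f\rangle_{\mathcal K}.$$
Indeed, the critical point equation is $cf=\frac1N\sum_i(y_i-f(x_i))k(x_i,\cdot)$. As in Da Costa et al. (2023a), both signs of $c$ are allowed.

**Problem 2.** When can $c$ be chosen so that the stabilized solutions converge to $f_*$?

Throughout, "with high probability" means with probability tending to one as $N\to\infty$. The letters $C$ and $b$ denote positive constants, independent of $N$ and $c$, which may change from line to line.

### 2.2 From the sample to the integral operator

Fix $0<\gamma<\frac12$ and $0<\eta<\frac14-\frac\gamma2$, and let $\tau=N^{-1/4-\gamma/2}$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{\varphi_j:|\sigma_j|>\tau\}$. Let $S:V\to\mathbb R^N$ be evaluation at the sample, so that $\Pi L=TS^*$. Set $Q_N=K_N-S\Pi L$.

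**Lemma 3.** *With high probability,*

1. $\|S^*S-I\|\le N^{-\eta}$,
2. $\|S^*\mathbf y-\Pi f_*\|\le N^{-\eta}$,
3. $\|(I-\Pi)L\|+\|Q_N\|\le\tau\log N$.

The proof is in Appendix A. It uses a spectral truncation in the spirit of Koltchinskii and Giné (2000). The event in the lemma does not involve $c$, so the next result covers every rule for choosing $c$.

**Proposition 4.** *With high probability, for all $|c|\ge N^{-\gamma}$ and all solutions of $(K_N+c)a=\mathbf y$, the function $f=La$ satisfies*
$$|c|\,\|a\|_N\le C(1+\|f\|),\tag{1}$$
$$\big\|(|T|+|c|)^{-1}\big((T+c)f-Tf_*\big)\big\|\le CN^{-\eta}(1+\|f\|).\tag{2}$$

**Proof.** Work on the event of Lemma 3, intersected with $\|\mathbf y\|_N\le C$. For large $N$ we have $\|S\|\le2$ and $\tau\log N\le N^{-\eta}|c|$. The equation reads
$$ca=\mathbf y-S\Pi f-Q_Na.$$
Absorbing the last term gives (1). Hence $\|Q_Na\|_N$ and $\|(I-\Pi)f\|$ are at most $CN^{-\eta}(1+\|f\|)$. Applying $TS^*$ to the equation gives
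$$c\Pi f=T\Pi(f_*-f)+Te,\qquad \|e\|\le CN^{-\eta}(1+\|f\|).$$
Therefore
$$(T+c)f-Tf_*=Te+(T+c)(I-\Pi)f-T(I-\Pi)f_*.$$
After applying $(|T|+|c|)^{-1}$, the three terms have norms at most $\|e\|$, $\|(I-\Pi)f\|$ and $\tau\|f_*\|/|c|$. ∎

**Corollary 5.** *If $f_*\ne0$ and $c_0>0$, there is $\varepsilon>0$, depending only on $c_0$ and $\|f_*\|$, such that with high probability $\|f-f_*\|\ge\varepsilon$ for all $|c|\ge c_0$ and $f\in\mathcal S_c$.*

**Proof.** We have $(T+c)f-Tf_*=(T+c)(f-f_*)+cf_*$. So (2) gives
$$\frac{c_0}{1+c_0}\|f_*\|\le\|f-f_*\|+CN^{-\eta}(1+\|f_*\|+\|f-f_*\|).\qquad∎$$

## 3. Spectral Gaps and Consistency

The relevant quantity is the Marcinkiewicz integral of the spectrum at the origin,
$$\mathfrak M=\int_{-1}^1\frac{\operatorname{dist}(t,\Lambda)}{t^2}\,dt.$$
A gap $(t,(1+\theta)t)$ in $\Lambda$, with $\theta\le1$, contributes an amount comparable to $\theta^2$. For a PD kernel the negative half-line misses $\Lambda$, so $\mathfrak M=\infty$.

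We use one tuning rule, independent of $k$ and $P$. Let $m=\lfloor\log_2\log N\rfloor$, and consider the parameters $c=i2^{-m}$ with $i\in\mathbb Z$ and $0<|i|\le2^m$. Keep those for which $K_N+c$ is invertible and the solution satisfies $\|a\|_N\le N^{1/8}$. The *validated solution* is the remaining candidate with the least squared error on $N$ further independent observations. It is zero if no candidate remains.

**Theorem 6.** *Fix $k$ and $\rho$.*

1. *If $\mathfrak M=\infty$, the validated solution converges to $f_*$ in $L^2(\rho)$, in probability, for every $P$ with marginal $\rho$.*
2. *If $\mathfrak M<\infty$, there are $f_*\in\mathcal F$ and $\varepsilon>0$ with the following property. For every $P$ with marginal $\rho$ and regression function $f_*$, and every $\gamma<1/2$, with high probability*
$$\|f-f_*\|\ge\varepsilon\quad\text{for all }|c|\ge N^{-\gamma}\text{ and }f\in\mathcal S_c.$$

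Part 1 rests on an estimate for Poisson integrals. It is a relative of the minimum principle of Beurling (1965), where the same kind of integral test appears. We give a direct proof.

**Lemma 7.** *For a finite positive measure $\mu$ on $\mathbb R$, the set*
$$E=\Big\{(t,s):\ s>0,\ \int\frac{d\mu(\sigma)}{(\sigma-t)^2+s^2}\ge1\Big\}$$
*has area at most $5\mu(\mathbb R)$.*

**Proof.** Put
$$u(t,s)=\int\frac{s\,d\mu(\sigma)}{(\sigma-t)^2+s^2},\qquad\psi(s)=\int(u(t,s)-s)_+\,dt.$$
Then $0\le\psi\le\pi\mu(\mathbb R)$, and the horizontal sections of $E$ are $E_s=\{t:u(t,s)\ge s\}$. The function $u(\cdot,2s)$ is the convolution of $u(\cdot,s)$ with a Poisson kernel. Jensen's inequality gives
$$\psi(s)\ge\int(u(t,2s)-s)_+\,dt\ge\psi(2s)+s|E_{2s}|.$$
Divide by $s$ and integrate over $(r,R)$. The integral telescopes, so
$$\int_r^R|E_{2s}|\,ds\le\int_r^{2r}\psi(s)\frac{ds}s\le\pi(\log2)\,\mu(\mathbb R).$$
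Let $r\to0$ and $R\to\infty$, and note that $2\pi\log2<5$. ∎

**Proof of Theorem 6.** *Part 1.* Let $\nu=\sum_j\langle f_*,\varphi_j\rangle^2\delta_{\sigma_j}$. For $t\notin\Lambda$ define
$$\mathcal B(t)=\|(T-t)^{-1}Tf_*-f_*\|^2=\int\frac{t^2}{(\sigma-t)^2}\,d\nu(\sigma).$$
We claim that the infimum of $\mathcal B$ on $[-1,1]\setminus\Lambda$ is zero. Suppose instead that $\mathcal B\ge2\varepsilon>0$ there.

On the set $|\sigma-t|>|t|/2$ the integrand is at most $4$. Since $\nu(\{0\})=0$, the contribution of this set tends to zero with $t$, by dominated convergence. Let $A_m=\{2^{-m-1}<|t|\le2^{-m}\}$, and let $\nu_m$ be the restriction of $\nu$ to $\{2^{-m-2}\le|\sigma|\le2^{-m+1}\}$. For large $m$, for $t\in A_m\setminus\Lambda$ and for $0<s<\operatorname{dist}(t,\Lambda)$, we obtain
$$\int\frac{d\nu_m(\sigma)}{(\sigma-t)^2+s^2}\ge\frac12\int\frac{d\nu_m(\sigma)}{(\sigma-t)^2}\ge\frac{\varepsilon4^m}2.$$
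Lemma 7 now gives
$$\int_{A_m}\frac{\operatorname{dist}(t,\Lambda)}{t^2}\,dt\le4^{m+1}\,\frac{10\,\nu_m(\mathbb R)}{\varepsilon4^m}.$$
The right side is summable in $m$. This contradicts $\mathfrak M=\infty$ and proves the claim.

Given $\varepsilon>0$, continuity of $\mathcal B$ off $\Lambda$ provides a dyadic rational $c\in[-1,1]$ with $-c\notin\Lambda$ and $\mathcal B(-c)<\varepsilon$. Keep this $c$ fixed. Since $T+c$ is invertible, (2) and then (1) bound $\|f\|$ and $\|a\|_N$ by constants, with high probability. The same bounds with zero labels show that the null space of $K_N+c$ is bounded, hence trivial. So $c$ is among the candidates, and by (2) its solution converges in probability to $(T+c)^{-1}Tf_*$.

Every candidate satisfies $\sup|f|\le\|a\|_N\le N^{1/8}$. Conditionally on the training data, the validation average of $f(x)^2-2yf(x)$ therefore has mean $\|f-f_*\|^2-\|f_*\|^2$ and variance $O(N^{-1/2})$. There are at most $2\log N$ candidates. By Chebyshev's inequality and a union bound, all these averages are within $o(1)$ of their means with high probability. The validated solution then has excess risk at most $2\varepsilon$.

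*Part 2.* For small $t\ne0$ put
$$\delta(t)=\operatorname{dist}(t,\Lambda)+\frac{|t|}{\log^2|t|},\qquad\theta(t)=\frac{\delta(t)}{|t|}.$$
Near zero, $\delta$ is $2$-Lipschitz, $\delta(t)\le2|t|$, and $\delta(t)/t^2$ is integrable. Let $t'$ be obtained by moving $t$ towards zero by $\delta(t)/4$. On the interval $J_t$ between $t'$ and $t$ we have $\delta\ge\delta(t)/2$, so
$$\theta(t)^2\le8\int_{J_t}\frac{\delta(s)}{s^2}\,ds.$$
In particular $\theta(t)\to0$ as $t\to0$. Choose $t_0>0$ such that $\theta(t)\le1/4$ for $0<|t|\le t_0$. Let $\mathcal T$ consist of $\pm t_0$ and their iterates under $t\mapsto t'$. The intervals $J_t$, $t\in\mathcal T$, tile $[-t_0,t_0]\setminus\{0\}$, so $\sum_{t\in\mathcal T}\theta(t)^2<\infty$.

Choose positive weights with $\omega(t)\to\infty$ as $t\to0$ and $\sum_{t\in\mathcal T}\omega(t)^2\theta(t)^2<\infty$. For $t\in\mathcal T$, let $\sigma_{j(t)}$ be a point of $\Lambda$ nearest to $t$. It is non-zero because $\theta(t)\le1/4$. Define
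$$f_*=\sum_j\Big(\sum_{t:\,j(t)=j}\omega(t)^2\theta(t)^2\Big)^{1/2}\varphi_j.$$

Suppose $N^{-\gamma}\le|c|\le t_0$, and take $t\in\mathcal T$ with $-c\in J_t$. Then $\sigma=\sigma_{j(t)}$ satisfies $|\sigma+c|\le2\theta(t)|c|\le|c|/2$. Pairing (2) with $\varphi_{j(t)}$ gives
$$|\sigma|\,\omega(t)\theta(t)\le|\sigma+c|\,\|f\|+(|\sigma|+|c|)\,CN^{-\eta}(1+\|f\|).$$
For large $N$ we have $CN^{-\eta}\le(\log N)^{-2}\le\theta(t)$. It follows that $\omega(t)\le7(1+\|f\|)$. Hence there is $c_0>0$, independent of $P$ and $\gamma$, such that $\|f\|\ge\|f_*\|+1$ whenever $N^{-\gamma}\le|c|\le c_0$. Corollary 5 covers $|c|\ge c_0$. ∎

**Corollary 8.** *Let $k$ be real-analytic on an analytic manifold of dimension at most two, and let $\rho$ have compact support. Then the validated solution is consistent. This applies in particular to the Gaussian kernel on the hyperbolic plane.*

**Proof.** Partition the support into finitely many pieces, each in a sufficiently small chart. Taylor expansion of degree $m$ in the first variable approximates $k$ within $Ce^{-bm}$ by a kernel of rank $O(m^2)$. So $T$ has $O(R^2)$ eigenvalues with $|\sigma_j|\ge e^{-3R}$. Let $U=\{-\log\sigma_j:\sigma_j>0\}$. The substitution $t=e^{-u}$ gives
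$$\mathfrak M\ge\frac12\int_0^\infty\min\{1,\operatorname{dist}(u,U)\}\,du.$$
For large $R$, at least half of $[R,2R]$ lies at distance at least $b/R$ from $U$. Each such interval contributes a fixed positive amount, so $\mathfrak M=\infty$. ∎

**Example 9.** The bound on the dimension is sharp. On $\mathbb T^3$ with the uniform measure, enumerate the frequency pairs $\pm n_j\in\mathbb Z^3$ by increasing norm. Take $k$ proportional to
$$\sum_j(-1)^je^{-j^{1/3}}\cos\big(n_j\cdot(x-x')\big).$$
This kernel is analytic, invariant and PD decomposable. The relative gaps on both sides of zero are $O(j^{-2/3})$. They are square-summable, so $\mathfrak M<\infty$.

**Example 10.** Stabilization can succeed without a continuous PD decomposition. On the circle with the uniform measure, take $k$ proportional to
$$\sum_m2^{-m}\sum_{2^m\le n<2^{m+1}}\pm\cos n(x-x'),$$
with Rudin–Shapiro signs. The inner sums are $O(2^{m/2})$ uniformly, so $k$ is continuous. The operator $T$ is not of trace class, so by Mercer's theorem $k$ is not a difference of continuous PD kernels. The absolute values of its eigenvalues form a geometric sequence, so $\mathfrak M=\infty$.

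**Remark 11.** Some restriction on $c$ is needed in part 2 of Theorem 6. Take $X=\mathbb N$, $\rho(j)\propto j^{-2}$ and $k(i,j)=(-1)^j\delta_{ij}$. Then $\mathfrak M<\infty$. Yet $c=N^{-2}$ gives, up to factors $1+O(1/N)$, the average label at each observed point, which is consistent. In the next two sections we obtain inconsistency with no restriction on $c$.

## 4. Stabilization for Invariant Kernels: The Circle

Let $X=\mathbb R/2\pi\mathbb Z$ and $k(x,x')=h(x-x')$, where $h$ is periodic and $h(x)=e^{-\lambda x^2}$ on $[-\pi,\pi]$. The function $h$ has a corner at the antipode:
$$h''=\beta\delta_\pi+h_2,\qquad\beta=4\pi\lambda e^{-\lambda\pi^2}>0,$$
where $h_2$ is continuous and piecewise smooth. With $\hat h(n)=\int he^{-inx}dx$, this gives
$$-n^2\hat h(n)=\beta(-1)^n+\hat h_2(n),\qquad\hat h_2(n)=O(n^{-2}).\tag{3}$$

**Example 12.** Let $\rho$ be uniform. By (3), the eigenvalues are $(-1)^{n+1}\beta/(2\pi n^2)+O(n^{-4})$, so $\mathfrak M<\infty$. Failure already occurs when the label is the indicator of $[-\pi/4,\pi/4]$. For each small $c\neq0$ there is $n\asymp|c|^{-1/2}$, not divisible by $4$, whose eigenvalue lies within $C|c|/n$ of $-c$. The corresponding cosine coefficient of the label has modulus at least $b/n$. Pairing (2) with $\cos nx$ gives
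$$b\le C\|f-f_*\|+CnN^{-\eta}(1+\|f\|).$$
If $\gamma<1/4$ we may take $\eta>\gamma/2$. Together with Corollary 5, this keeps the error bounded away from zero for all $|c|\ge N^{-\gamma}$.

A non-uniform marginal lets us reach every real $c$.

**Theorem 13.** *For every $\lambda>0$ there are $\varepsilon>0$ and a distribution on the circle with the following properties. The marginal has a density bounded below, the labels are $\pm1$, and the regression function $f_*$ is continuous and lies in $\mathcal F$. With high probability,*
$$\|f-f_*\|\ge\varepsilon\quad\text{for all }c\in\mathbb R\text{ and }f\in\mathcal S_c.\tag{4}$$

The marginal will contain many small regions, each resonating with one value of $c$. These values decrease so quickly that the region needed for any $|c|\ge N^{-3}$ is well sampled. For smaller $|c|$ the solution interpolates the noise.

We first need a local estimate. By (3), the set $\mathcal Z=\{n:\hat h(n)=0\}$ is finite. It is symmetric and does not contain $0$. Write $\|\cdot\|_2$ for the norm of $L^2(dx)$. For an open interval $I$, put
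$$\|f\|_I=\sup_I|f|+|I|\operatorname*{ess\,sup}_I|f'|.$$

**Lemma 14.** *Let $\mu$ be a finite signed measure, $\mu^\pi$ its translate by $\pi$, and $f=h*\mu$. Then*
$$f''=\beta\mu^\pi+Bf+p,\tag{5}$$
*where $B$ is a fixed bounded operator on $L^2(dx)$ and $p$ is a trigonometric polynomial with frequencies in $\mathcal Z$. For $|I|\le1$,*
$$\|f\|_I\le C\Big(\frac1{|I|}\int_I|f|\,dx+|I|\,|\mu|(I+\pi)+|I|^{3/2}\|f\|_2\Big).\tag{6}$$

**Proof.** Let $B$ be the Fourier multiplier equal to $\hat h_2/\hat h$ off $\mathcal Z$ and to zero on $\mathcal Z$. It is bounded by (3), and (5) follows.

Let $f_1$ solve $f_1''=\beta\mu^\pi+Bf$ on $I$, with zero value and derivative at the left endpoint. Then $\|f_1\|_I$ is bounded by a constant times the last two terms of (6). The difference $f_0=f-f_1$ is annihilated by $\partial^2\prod_{n\in\mathcal Z,\,n>0}(\partial^2+n^2)$. Rescale $I$ to $(0,1)$. The equation becomes a monic linear equation whose coefficients depend continuously on $|I|\in[0,1]$. Compactness of this parameter interval and of the unit sphere of initial data gives $\|f_0\|_I\le C|I|^{-1}\int_I|f_0|\,dx$. This proves (6). ∎

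**Proof of Theorem 13.** *Step 1: the distribution.* For $j\ge j_0$, with $j_0$ large, set
$$w_j=j^{-6/5},\qquad s_j=\exp(-j^{1/5}),\qquad r_j=\frac{2j^2s_j}{\beta w_j}.\tag{7}$$
Choose disjoint intervals $I_j=(z_j,z_j+r_j)\subset(0,1)$, and let $U_j=I_j\cup(I_j+\pi)$. Spread the mass $w_j$ uniformly on $U_j$, and the remaining mass uniformly on the rest of the circle. The density of this measure $\rho$ is bounded below, so $\|f\|_2\le C\|f\|$.

Fix a non-zero $\chi\in C_c^\infty(0,1)$. On $I_j$, with $u=(x-z_j)/r_j$, define
$$g_j=\prod_{n\in\mathcal Z,\,n>0}\Big(-\frac{r_j^2}{j^2}(\partial_x^2+n^2)\Big)\big[\chi(u)\cos ju\big].$$
Extend it by $g_j(x+\pi)=(-1)^jg_j(x)$, and by zero off $U_j$. Its Fourier coefficients vanish on $\mathcal Z$. On $I_j$ it has the form $\chi_j(u)\cos ju+\tilde\chi_j(u)\sin ju$, where $\chi_j\to\chi$ and $\tilde\chi_j\to0$ with all derivatives. Thus
$$\|g_j\|^2\asymp w_j,\qquad|g_j|\le C,\qquad r_j|g_j'|\le Cj,\qquad\frac{r_j^2}{j^2}g_j''=-g_j+O(1/j)\mathbf 1_{U_j}.\tag{8}$$

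Let $f_*=\sum_jj^{-1/10}g_j$. It is continuous, and $|f_*|\le1$ if $j_0$ is large. Take labels $\pm1$ with conditional mean $f_*$. If $Tv=0$, the measure $v\rho$ has all its frequencies in $\mathcal Z$, so $\langle v,f_*\rangle=0$. Hence $f_*\in\mathcal F$.

By Corollary 5 it suffices to treat $|c|\le c_0$, for a small constant $c_0$ of our choice. We may also assume $\|f\|\le2$, since otherwise $\|f-f_*\|\ge1$. Write
$$f=h*\mu,\qquad\mu=\frac1N\sum_ia_i\delta_{x_i},\qquad ca_i=y_i-f(x_i).$$

*Step 2: the range $N^{-3}\le|c|\le c_0$.* By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, with high probability
$$\sup_I|\rho_N(I)-\rho(I)|\le N^{-1/3},\qquad\Big|\frac1N\sum_iy_ig_j(x_i)-\langle f_*,g_j\rangle\Big|\le N^{-1/3}$$
for all $j\le(3\log N)^5$. Integration by parts then gives, for every Lipschitz function $F$,
$$\Big|\int_IF\,d(\rho_N-\rho)\Big|\le N^{-1/3}\|F\|_I.\tag{9}$$

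Choose $j$ with $(-1)^j=\operatorname{sign}c$ and $s_{j+2}<|c|\le s_j$. Then $j\le(3\log N)^5$ and $|c|/s_j=1+O(j^{-4/5})$. We can force $j$ to be as large as we wish by decreasing $c_0$. The constants below do not depend on $c_0$.

Let $A=\|f\|_{I_j}+\|f\|_{I_j+\pi}$. By (9),
$$|c|\,|\mu|(U_j)\le1+\int_{U_j}|f|\,d\rho_N\le3+N^{-1/3}A.$$
The average of $|f|$ on either interval is at most $Cw_j^{-1/2}$, and $r_j/|c|\le Cj^4$. So (6) gives $A\le Cj^4(1+N^{-1/3}A)$, whence $A\le Cj^4$ for large $N$. By (8) and (9),
$$\Big|\int fg_j\,d(\rho_N-\rho)\Big|\le Cj^5N^{-1/3}.$$

Now pair (5) with $g_j$ and multiply by $|c|/\beta$. The polynomial $p$ drops out, and the parity of $g_j$ gives
$$\frac{|c|}\beta\int fg_j''\,dx=\frac1N\sum_i(y_i-f(x_i))g_j(x_i)+O(s_j).$$
By (7) and (8), the left side equals $-\frac{|c|}{s_j}\langle f,g_j\rangle+O(w_j^{1/2}/j)$. Therefore
$$\langle f_*,g_j\rangle=\Big(1-\frac{|c|}{s_j}\Big)\langle f,g_j\rangle+O\big(w_j^{1/2}/j+s_j+j^5N^{-1/3}\big).$$
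The left side is comparable to $j^{-13/10}$. Since $|\langle f,g_j\rangle|\le Cj^{-3/5}$, the right side is $O(j^{-14/10})$ for large $N$. This is a contradiction if $c_0$ is small. So no solution in this range has $\|f\|\le2$.

*Step 3: the range $|c|\le N^{-3}$.* We look near isolated sample points, as Rakhlin and Zhai (2019) do for PD interpolation. Let $J_i=(x_i-1/N,x_i+1/N)$. Call $i$ *isolated* if $x_i\in(2,3)$ and no other sample point lies in $J_i\cup(J_i+\pi)$. The density of $\rho$ is constant near $[2,3]$ and $[2,3]+\pi$, so the expected number of isolated indices is comparable to $N$. Moving one sample point changes their number by a bounded amount. By the bounded differences inequality, there are at least $bN$ of them with high probability.

Let $i$ be isolated. Apply (6) to the two open halves of $J_i+\pi$, whose antipodes contain no sample point. This gives $|f'|\le CN^{3/2}$ on both halves. By (5), the jump of $f'$ at $x_i+\pi$ is $\beta a_i/N$. Hence $|a_i|\le CN^{5/2}$, and
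$$|y_i-f(x_i)|=|ca_i|\le CN^{-1/2}.$$
So $|f(x_i)|\ge1/2$ for large $N$. Next apply (6) to $J_i$, whose antipode also contains no sample point. With the Cauchy–Schwarz inequality this yields $\int_{J_i}f^2dx\ge b/N$.

No point lies in more than two of these intervals, and $f_*$ vanishes on all of them. Summing gives $\|f-f_*\|^2\ge b$. ∎

## 5. Stabilization for Invariant Kernels: Non-Compact Case

On a non-compact space the resonating regions can be placed far apart, and the kernel need not have a corner.

**Theorem 15.** *Let $X$ be a connected non-compact Riemannian manifold of dimension at least two. Let $k$ be continuous and invariant under a transitive group of isometries. Suppose that $k(x,x)>0$, that $k(x,x')\to0$ as $d(x,x')\to\infty$, and that the sections $k(x,\cdot)$ are linearly independent. If $k$ is not PD, there is a distribution with $|y|\le1$ and $T$ injective for which (4) holds with high probability, for some $\varepsilon>0$.*

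**Proof.** *Step 1: finite configurations.* Write $G_F$ for the Gram matrix of a finite set $F$. For some $n$, there are $n$ distinct points whose Gram matrix has a negative eigenvalue. The Gram matrix of $n$ widely separated points is strictly positive definite. The space of $n$ distinct points of $X$ is connected, so the smallest eigenvalue takes every value near zero.

Let $w_j,s_j$ be as in (7), and let $\epsilon_j\in\{0,1,-1\}$ be congruent to $j$ modulo $3$. For $j\ge j_0$, with $j_0$ large, choose an $n$-point set $F_j$ and a Euclidean unit vector $v_j\in\mathbb R^{F_j}$ with
$$G_{F_j}v_j=-\frac{\epsilon_js_j}{w_j}v_j.\tag{10}$$
Enlarge $F_j$ to a finite set $Z_j=F_j\sqcup E_j$ with invertible Gram matrix. To do this, take a finite superset on which the sections at $F_j$ remain independent, and extend their rows to a basis of the row space of its Gram matrix. In a symmetric matrix, the principal submatrix indexed by a row basis is invertible. For all $j$ with $\epsilon_j=0$, use copies of one fixed triple $(F,E,v)$.

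*Step 2: the distribution.* Give each point of $F_j$ mass $w_j$, and each point of $E_j$ mass $s_j^4/|E_j|^2$. For large $j_0$ the total is less than one. Put the remainder on a singleton $Z_{j_0-1}$. Choose $B_j\ge1$ such that
$$|\alpha|_1\le B_j\|G_{Z_j}\alpha\|_{L^2(Z_j,\rho)}\quad\text{for all }\alpha\in\mathbb R^{Z_j}.$$
For $j\ge j_0$ with $\epsilon_j=0$ we may take $B_j\le Cs_j^{-2}$. Move the sets successively by isometries in the group, so that they are disjoint and $|k|\le4^{-i-j}/(B_iB_j)$ on $Z_i\times Z_j$ for $i\ne j$.

Consider $f=\sum_z\alpha_zk(z,\cdot)$ with $\alpha$ summable on $\bigcup_jZ_j$. Let $\alpha^j$ be its restriction to $Z_j$, and $M=\sup_j|\alpha^j|_1/B_j<\infty$. On $Z_j$ we have $|f-G_{Z_j}\alpha^j|\le4^{-j}M/3$. Hence $M\le\|f\|+M/3$, and so
$$|\alpha^j|_1\le2B_j\|f\|,\qquad|f-G_{Z_j}\alpha^j|\le4^{-j}\|f\|\ \text{ on }Z_j.\tag{11}$$
Taking $\alpha_z=\rho(z)u(z)$ shows that $T$ is injective.

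Let $y=f_*(x)$, where $f_*=v_j$ on $F_j$ and $f_*=0$ elsewhere. As before, it suffices to consider $|c|\le c_0$ and $f\in\mathcal S_c$ with $\|f\|\le2$. We show that, with high probability, no such solution exists. Collecting equal sample points, write $f=\sum_z\alpha_zk(z,\cdot)$, where $\alpha$ vanishes off the sample and
$$c\,\alpha_z=\rho_N(z)\big(f_*(z)-f(z)\big).\tag{12}$$

By Hoeffding's inequality, with high probability $|\rho_N(z)-w_j|\le N^{-1/3}$ for all $z\in F_j$ and $j\le(3\log N)^5$. With high probability we also have $\rho_N(E_j)\le j^2\rho(E_j)$ for all $j$. Indeed, the failure probability for each $j$ is at most $j^{-2}$ and tends to zero, so the sum of these probabilities tends to zero.

*Step 3: the range $N^{-3}\le|c|\le c_0$.* Choose $j$ with $\epsilon_j=\operatorname{sign}c$ and $s_{j+3}<|c|\le s_j$. On $E_j$ we have $|f|\le2|E_j|/s_j^2$, so (12) gives
$$\sum_{z\in E_j}|\alpha_z|\le2j^2s_j^2/|c|\le Cj^2s_j.$$
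Let $\xi=\sum_{z\in F_j}v_j(z)f(z)$, so that $|\xi|\le2w_j^{-1/2}$. By (10), (11) and (12),
$$\xi=-\frac{s_j}{|c|}(1-\xi)+O\big(j^2s_j+4^{-j}+j^2N^{-1/3}\big).$$
Since $1\le s_j/|c|\le1+Cj^{-4/5}$, it follows that
$$1\le Cj^{-4/5}|\xi|+C\big(j^2s_j+4^{-j}+j^2N^{-1/3}\big)\le Cj^{-1/5}$$
for large $N$. This is impossible if $c_0$ is small.

*Step 4: the range $|c|\le N^{-3}$.* Choose $j=j(N)$ with $\epsilon_j=0$ and $N^{-1/2}\le s_j\le2N^{-1/2}$. Then $\rho(E_j)=O(N^{-2})$. With high probability $E_j$ is not sampled, so $\alpha$ vanishes on it. By (11), $|\alpha^j|_1\le CN$. Equation (12) then gives $f=v_j+o(1)$ on $F_j$, so $\xi=1+o(1)$. But $G_{F_j}v_j=0$ and (11) give $\xi=O(4^{-j})=o(1)$, a contradiction. ∎

### 5.1 The Gaussian kernel on symmetric spaces

We check the hypotheses of Theorem 15 on the hyperbolic plane. The failure of positive definiteness there was observed numerically by Da Costa et al. (2023b).

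**Lemma 16.** *For every $\lambda>0$, the Gaussian kernel on $\mathbb H^2$ is not PD, and its sections are linearly independent.*

**Proof.** Let $\zeta$ be a unit-speed geodesic, and $x$ a point at distance $r>0$ from it, with foot $\zeta(0)$. Then
$$k(x,\zeta(t))=\exp\big(-\lambda\operatorname{arccosh}^2(\cosh r\cosh t)\big).$$
If $k$ were PD, this function would belong to the reproducing kernel Hilbert space of the Gaussian kernel on $\mathbb R$, by restriction. It would therefore extend to an entire function (Steinwart and Christmann, 2008, Section 4.4). Its continuation along $t=is$ is $\exp(\lambda\arccos^2(\cosh r\cos s))$. This has unbounded derivative as $s$ increases to the point $s_0\in(0,\pi)$ where $\cosh r\cos s_0=-1$, a contradiction.

Now let $z_1,\dots,z_n$ be distinct. Take a geodesic ray $\zeta$ whose endpoint at infinity lies on none of their perpendicular bisectors. Then $d(z_i,\zeta(t))=t+b_i+o(1)$ with distinct numbers $b_i$. In a non-trivial combination of the sections, the term with the least $b_i$ dominates as $t\to\infty$, so the combination is non-zero. ∎

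**Theorem 17.** *Let $X$ be a connected Riemannian symmetric space that is not isometric to a Euclidean space, or a connected closed Riemannian manifold that is not simply connected. Let $k=\exp(-\lambda d(\cdot,\cdot)^2)$ with any $\lambda>0$. There are $\varepsilon>0$ and a distribution with $|y|\le1$ and regression function $f_*\in\mathcal F$ such that, with high probability,*
$$\|f-f_*\|\ge\varepsilon\quad\text{for all }c\in\mathbb R\text{ and }f\in\mathcal S_c.$$
*Consequently, stabilized Gaussian ridge regression on a symmetric space can be tuned to be consistent for all distributions with bounded labels if and only if the space is Euclidean.*

**Proof.** If the data lie on a subset of $X$, the errors $\|f-f_*\|$ depend only on the distances within that subset. Rescaling distances only changes $\lambda$. By Theorems 13 and 15 and Lemma 16, it suffices to find a distance-preserving copy of a circle or of a rescaled hyperbolic plane in $X$.

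Suppose $X$ is not simply connected. Being closed or homogeneous, it has a shortest non-contractible loop. A shortcut between two points of this loop would split it into two shorter loops, one of them non-contractible. So the loop is a distance-preserving circle. Li (2023) uses shortest loops in a similar way.

Suppose $X$ is simply connected, symmetric and not Euclidean. Then it has a factor of compact or of non-compact type. The former contains a distance-preserving circle and the latter a rescaled hyperbolic plane (Da Costa et al., 2023b, Sections 5 and 6).

Finally, on Euclidean space $k$ is PD, so $\mathfrak M=\infty$ for every $\rho$ and Theorem 6 applies. ∎

On tori and on symmetric spaces of non-compact type, this kernel has a PD decomposition (Da Costa et al., 2023a, Sections 4 and 5.1). A PD decomposition therefore does not make stabilization consistent.

## 6. Learning without a Positive Decomposition

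Let $\ell(y,t)\ge0$ be a measurable loss, convex in $t$. Write $R(f)=\mathbb E\,\ell(y,f(x))$ and $R_N(v)=\frac1N\sum_i\ell(y_i,v_i)$ for $v\in\mathbb R^N$. For $c>0$, the *flip-spectrum estimator* is $f=La$, where $a$ minimizes
$$R_N(K_Na)+c\,\langle a,|K_N|a\rangle_N\tag{13}$$
over the range of $K_N$. Training uses the absolute value of the Gram matrix, and prediction uses the original kernel.

For the hinge loss this is the Krein support vector machine of Loosli et al. (2016), without offset. For the square loss it is the Krein least squares method with equal regularization parameters. Both identifications are due to Oglic and Gärtner (2019, Propositions 2 and 3). Although the first method was motivated by stabilization, (13) is a convex problem.

**Theorem 18.** *Let $k:X\times X\to[-1,1]$ be symmetric and measurable. Suppose that either $\ell$ is $1$-Lipschitz in $t$ and $\mathbb E\,\ell(y,0)<\infty$, or $\ell$ is the square loss and $\mathbb Ey^2<\infty$. Let $N^{-\gamma}\le c_N\to0$ for some $\gamma<1/2$. Then the flip-spectrum estimator satisfies*
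$$R(f)\longrightarrow\inf_{g\in\mathcal F}R(g)\quad\text{in probability}.$$

If $T$ is injective, the limit is the Bayes risk. For the hinge loss the classification error then converges to the Bayes error as well, since the excess hinge risk bounds the excess classification error (Zhang, 2004).

**Proof.** We first show that, in probability,
$$R(f)-R_N(K_Na)\to0.\tag{14}$$
The optimality condition for (13) is $K_N\xi+2c|K_N|a=0$, where $\xi_i$ is a subgradient of the loss at the $i$th fitted value. In the Lipschitz case this gives $\|a\|_N\le1/(2c)$. For the square loss it gives $a=\operatorname{sign}(K_N)(|K_N|+c)^{-1}\mathbf y$. In both cases $\|a\|_N\le C/c$ with high probability. Parts 1 and 3 of Lemma 3 do not involve the labels, and they yield
$$\|f-\Pi f\|+\|K_Na-S\Pi f\|_N\to0,\qquad\Pi f=Tu\ \text{ with }\ u=S^*a,\quad\|u\|\le C/c.$$

In the Lipschitz case, note that $Tu(x)=\langle u,k(x,\cdot)\rangle$ and $\|k(x,\cdot)\|\le1$. The class $\{Tu:\|u\|\le C/c\}$ thus has Rademacher complexity at most $C/(c\sqrt N)\to0$. Apply symmetrization and contraction to $\ell(y,t)-\ell(y,0)$ (Ledoux and Talagrand, 1991, Theorem 4.12), and the law of large numbers to $\ell(y,0)$. The difference between true and empirical risks tends to zero uniformly on this class, which proves (14).

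For the square loss, $\|K_Na\|_N\le\|\mathbf y\|_N$. So $\|S\Pi f\|_N$, and with it $\|\Pi f\|$, stays bounded. Moreover,
$$R_N(S\Pi f)-R(\Pi f)=\|\mathbf y\|_N^2-\mathbb Ey^2-2\langle\Pi f,S^*\mathbf y-\Pi f_*\rangle+\langle\Pi f,(S^*S-I)\Pi f\rangle.$$
This tends to zero by Lemma 3, and (14) follows again.

Now fix a bounded measurable function $v$, and let $a^0$ be the projection of $(v(x_i))_i$ onto the range of $K_N$. Conditioning on $x_i$ shows that $(K_Na^0)_i-Tv(x_i)$ has mean square $O(1/N)$. Hence $R_N(K_Na^0)\to R(Tv)$. The penalty at $a^0$ is at most $c\sup|v|^2\to0$. Minimality of $a$ and (14) give $R(f)\le R(Tv)+o(1)$ in probability. The functions $Tv$ are dense in $\mathcal F$, the risk is continuous on $L^2(\rho)$, and $f\in\mathcal F$ almost surely. The theorem follows. ∎

The same estimate shows that arbitrary critical points of the hinge problem cannot be trusted. Here $f$ is called critical if $2cf+\frac1N\sum_i\xi_ik(x_i,\cdot)=0$ for some subgradients $\xi_i$ of the loss at $f(x_i)$.

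**Proposition 19.** *Let $\ell(y,t)=(1-yt)_+$, with $y=\pm1$ and $\delta\le P(y=1\mid x)\le1-\delta$ for some $\delta>0$. Suppose $T$ has a negative eigenvalue, and let $c_N$ be as in Theorem 18. With high probability there is a critical point with $R(f)\ge b/c_N\to\infty$.*

**Proof.** For $p\in[0,1]^N$ write $\tilde p=(y_ip_i)_i$. Let $p$ maximize
$$D(p)=\frac1N\sum_ip_i-\frac1{4c}\langle\tilde p,K_N\tilde p\rangle_N,$$
and put $a=\tilde p/(2c)$ and $f=La$. The first-order conditions say that $p_i=1$ if $y_if(x_i)<1$, and $p_i=0$ if $y_if(x_i)>1$. So $f$ is critical, with $\xi=-\tilde p$, and
$$R_N(K_Na)=\frac1N\sum_ip_i(1-y_if(x_i))\ge2D(p)-1.$$

Let $\varphi$ be a normalized eigenfunction with eigenvalue $\sigma<0$. It is bounded. Put $\kappa=\delta/\sup|\varphi|$ and $p_i^0=\kappa(y_i\varphi(x_i))_+/P(y_i\mid x_i)\in[0,1]$. Then $\mathbb E[y_ip_i^0\mid x_i]=\kappa\varphi(x_i)$, so $\langle\tilde p^0,K_N\tilde p^0\rangle_N\to\kappa^2\sigma$ in probability. Hence $D(p)\ge D(p^0)\ge b/c$ with high probability. In the Lipschitz case, the proof of (14) used only $\|a\|_N\le C/c$, so it applies here. ∎

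## 7. Conclusion

Whether stabilized ridge regression learns is decided by the gaps in the spectrum of the kernel, which a PD decomposition does not control. For the Gaussian kernel, the method fails for some distribution on every non-Euclidean symmetric space, however the ridge is chosen. Flipping the spectrum restores consistency for every bounded symmetric kernel, so the algorithms built on it can be used without verifying any decomposition.

We have not considered learning rates, offsets or clipped predictions. For the hinge loss we have shown that bad critical points exist, but not whether a consistent one always exists as well.

## Appendix A.

We prove Lemma 3. Let $u_1,\dots,u_n$, with $n\le N$, be independent bounded random vectors in a Hilbert space. Put $W=\sum_iu_i\otimes u_i$ and $m=\mathbb E\max_i\|u_i\|^2$. The inequality of Rudelson (1999) gives
$$\mathbb E\|W-\mathbb EW\|\le C\big(\sqrt{m\|\mathbb EW\|\log N}+m\log N\big).\tag{15}$$
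The logarithm of the dimension can be replaced by $\log N$ because, after symmetrization, the vectors span a space of dimension at most $N$. In particular,
$$\mathbb E\|W\|\le C(\|\mathbb EW\|+m\log N).\tag{16}$$

*Parts 1 and 2.* Bessel's inequality gives $\sum_j\sigma_j^2\varphi_j(x)^2\le1$ for every $x$. Hence $\psi_x=\sum_{|\sigma_j|>\tau}\varphi_j(x)\varphi_j$ satisfies $\|\psi_x\|^2\le\tau^{-2}$. Also, $\mathbb E\,\psi_x\otimes\psi_x$ is the identity on $V$, and $\mathbb E\,y\psi_x=\Pi f_*$. We have
$$S^*S=\frac1N\sum_i\psi_{x_i}\otimes\psi_{x_i},\qquad S^*\mathbf y=\frac1N\sum_iy_i\psi_{x_i}.$$
By (15) and a variance computation,
$$\mathbb E\|S^*S-I\|\le C\sqrt{\frac{\log N}{N\tau^2}},\qquad\mathbb E\|S^*\mathbf y-\Pi f_*\|^2\le\frac{\mathbb Ey^2}{N\tau^2}.$$
Since $N\tau^2=N^{1/2-\gamma}$, Markov's inequality proves both parts.

*Part 3.* Let
$$q(x,x')=k(x,x')-\sum_{|\sigma_j|>\tau}\sigma_j\varphi_j(x)\varphi_j(x'),\qquad q_x=q(x,\cdot)=(I-\Pi)k(x,\cdot).$$
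Then $|q|\le2/\tau$ and $\|q_x\|\le1$. The operator $\mathbb E\,q_x\otimes q_x=T^2(I-\Pi)$ has norm at most $\tau^2$. For $W_0=\sum_iq_{x_i}\otimes q_{x_i}$, (16) gives $\mathbb E\|W_0\|\le CN\tau^2$. As $\|(I-\Pi)L\|^2=\|W_0\|/N$, we obtain $\mathbb E\|(I-\Pi)L\|\le C\tau$.

The matrix $Q_N$ has entries $q(x_i,x_j)/N$. Its diagonal has norm at most $2/(N\tau)\le2\tau$. Its off-diagonal part is $4/N$ times the average, over all subsets $A\subset\{1,\dots,N\}$, of the blocks $Q_A=(q(x_i,x_j))_{i\in A,\,j\notin A}$ padded with zeros.

Fix $A$ and condition on $(x_i)_{i\in A}$. The columns $u_j$ of $Q_A$ are then independent. Their second moment matrix is $(\langle q_{x_i},q_{x_{i'}}\rangle)_{i,i'\in A}$, which has norm at most $\|W_0\|$. Applying (16) conditionally and then averaging, with Euclidean norms,
$$\mathbb E\|Q_A\|^2\le C\big(N\,\mathbb E\|W_0\|+\log N\;\mathbb E\max_j|u_j|^2\big).$$
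Given $x_j$, the variable $|u_j|^2$ is a sum of independent terms in $[0,4\tau^{-2}]$ with total mean at most $N$. Chernoff's inequality and a union bound give $\mathbb E\max_j|u_j|^2\le C(N+\tau^{-2}\log N)\le CN$. Thus $\mathbb E\|Q_A\|^2\le CN^2\tau^2$, and $\mathbb E\|Q_N\|\le C\tau$. Markov's inequality completes the proof. ∎
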